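# The priority to feasibility holds automatically in path-following methods for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for infeasible path-following methods restrict the step so that the residual stays below a multiple of the complementarity gap. Luo, Zhang and Xiao avoid imposing this priority to feasibility by adding the residual to the regularization parameter. We ask whether either device is needed for convergence, and show that for the monotone linear complementarity problem neither is. With the traditional parameter, the priority condition holds by itself for all step lengths that respect a wide neighbourhood or a fraction-to-the-boundary rule. Hence the trust-region path-following method converges from every positive starting point. For linear programming, so does the basic infeasible primal-dual method with a common step length, which has no neighbourhood and no merit function. For the second-order cone the answer is the opposite. On a three-dimensional example, the traditional parameter drives the gap to zero while the residual stays bounded away from zero, and the residual parameter solves the problem.

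**Keywords** Complementarity · infeasible path-following method · priority to feasibility · residual regularization · trust-region updating strategy

**Mathematics Subject Classification** 90C33 · 90C51 · 65K05

## 1 Introduction

This article deals with the linear complementarity problem

$$y=Mx+q,\qquad x^Ty=0,\qquad x\ge0,\quad y\ge0, \tag{1}$$

where the $n\times n$ matrix $M$ is positive semi-definite but not necessarily symmetric. We assume that (1) is feasible, so that it has a solution [1, Theorem 3.1.2]. We do not assume strict feasibility or strict complementarity. For $z=(x,y)$, the residual and the gap are $r(z)=y-Mx-q$ and $g(z)=x^Ty$.

An infeasible path-following method starts from a point $z^0>0$ and reduces both quantities by damped Newton steps. If the gap vanished first, the method could stall at a complementary point that is infeasible. Kojima, Megiddo and Mizuno [4] excluded this by choosing steps for which

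$$\|r(z^k)\|\le\beta\,g(z^k),\qquad k=0,1,\ldots, \tag{2}$$

with a constant $\beta$. This *priority to feasibility* is also imposed by Zhang [15] and Wright [13, 14]; see [6] for a general framework. It matters for the quality of the limit as well, since strict complementarity can be lost when the residual decreases more slowly than the gap [3, 8].

Luo, Zhang and Xiao [7] replace the traditional regularization parameter by a residual one:

$$\mu^{\rm trad}=\frac{g(z)}{n},\qquad \mu^{\rm res}=\frac{g(z)+\|r(z)\|}{2n}. \tag{3}$$

They report better robustness, and they prove convergence without imposing a priority condition. However, they assume $x_iy_i\ge\gamma\mu^{\rm res}$ for all $i$. The sum of these inequalities is (2) with $\beta=2/\gamma-1$, so the condition is still present in their analysis. This raises a question that we have not found in the literature: *if one keeps the traditional parameter and deletes (2), can the gap vanish before the residual?*

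We prove that it cannot. Under either of the two usual safeguards, (2) holds for some finite $\beta$, however the step lengths are chosen (Theorem 3.1). Two convergence results follow.

- The trust-region method of [7], with either safeguard, converges with the traditional parameter. In a wide neighbourhood it eventually reduces its merit function by a factor $1-c/n$ per iteration, where $c$ is independent of the data and the starting point (Theorem 3.2).
- The basic primal-dual method, which moves a fixed fraction of the way to the boundary, drives the residual and the gap to zero on every solvable linear program and from every positive starting point (Theorem 3.3). The closest analyses known to us are [5], which uses feasible starting points and special step rules, and [10, Chapter 18], which assumes bounded iterates and step lengths bounded away from zero.

The proofs use the fact that the nonnegative orthant is polyhedral. For the second-order cone, the traditional parameter can fail where the residual parameter succeeds (Theorem 4.1). Related failures are known for nonconvex programs [11] and for feasible affine-scaling methods in semi-definite programming [9]. Our example is strongly monotone, and its iterates are exactly centred.

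Section 2 describes the methods, Section 3 contains the convergence analysis, Section 4 gives the example, and Section 5 concludes. The norm $\|\cdot\|$ is Euclidean, $e$ is a vector of ones, and inequalities between vectors are componentwise.

## 2 Path-following methods without the priority condition

### 2.1 The damped Newton step

Let $z^k>0$, and write $g_k=g(z^k)$, $r^k=r(z^k)$, $w_i^k=x_i^ky_i^k$, $X^k={\rm diag}(x^k)$ and $Y^k={\rm diag}(y^k)$. The Newton direction is the unique solution of

$$-M\Delta x^k+\Delta y^k=-r^k,\qquad Y^k\Delta x^k+X^k\Delta y^k=\tau_ke-X^ky^k, \tag{4}$$

where $\tau_k=\sigma_k\mu_k$ and $0<\sigma_{\min}\le\sigma_k\le\sigma_{\max}<1$. Until Section 4, we use the traditional parameter $\mu_k=g_k/n$. A *Newton sequence* is any infinite sequence with $z^0>0$ and

$$z^{k+1}=z^k+\alpha_k\Delta z^k>0,\qquad 0<\alpha_k\le1. \tag{5}$$

Put $\nu_k=\prod_{j<k}(1-\alpha_j)$. Then $r^k=\nu_kr^0$, so $z^k\in P(\nu_k)$, where

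$$P(\nu)=\{z\ge0:\ r(z)=\nu r^0\}.$$

The second equation of (4) gives

$$y_i^kx_i^{k+1}+x_i^ky_i^{k+1}=(2-\alpha_k)w_i^k+\alpha_k\tau_k. \tag{6}$$

We use the symmetric bilinear form $\langle z,\hat z\rangle=x^T\hat y+y^T\hat x$. Since $M$ is positive semi-definite,

$$g(z)+g(\hat z)-\langle z,\hat z\rangle=g(z-\hat z)\ge(r(z)-r(\hat z))^T(x-\hat x). \tag{7}$$

With $h_k=(r^0)^Tx^k$, relations (6) and (7) yield

$$\langle z^k,z^{k+1}\rangle=(2-\alpha_k)g_k+\alpha_kn\tau_k\le2g_k, \tag{8}$$

$$g_{k+1}\ge\big(1-\alpha_k(1-\sigma_k)\big)g_k-\alpha_k\nu_k(h_{k+1}-h_k). \tag{9}$$

If $M$ is skew-symmetric, (7) and (9) are equalities.

For $j\in\{1,\ldots,2n\}$, let $j'$ be the index of the complementary variable, so that $\langle z,\hat z\rangle=\sum_jz_{j'}\hat z_j$. For every $u\ge0$ in $\mathbb R^{2n}$, equation (6) implies

$$\langle z^{k+1}-(1-\alpha_k)z^k,u\rangle=\sum_{j:\,u_j>0}\frac{u_j}{z_j^k}\Big(\alpha_k\tau_k-z^k_{j'}\,(z_j^{k+1}-z_j^k)\Big). \tag{10}$$

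### 2.2 The safeguards and the time-stepping control

We call a Newton sequence *safeguarded* if it has one of the following properties, for a constant $\gamma\in(0,1)$ or $\theta\in(0,1)$:

- **(N)** $w_i^k\ge\gamma g_k/n$ for all $i$ and $k$;
- **(F)** $z^{k+1}\ge(1-\theta)z^k$ for all $k$.

Neither property involves the residual. Every $z^0>0$ satisfies the inequalities in (N) for a small enough $\gamma$.

The time-stepping control below is taken from [7]. Its merit function is $\phi_k=g_k+\|r^k\|$. For a trial step $\alpha$, the ratio of the actual to the predicted reduction is

$$\rho_k(\alpha)=1-\frac{\alpha\,(\Delta x^k)^T\Delta y^k}{\phi_k-n\tau_k}. \tag{11}$$

**Algorithm 1.** Choose $z^0>0$, $\Delta t>0$, constants $0<\eta_a\le\eta_1\le\eta_2<1$, and one safeguard. If it is (N), choose $\gamma$ so that it holds at $z^0$. For $k=0,1,\ldots$:

1. Choose $\sigma_k$ and solve (4).
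2. Put $\alpha=\Delta t/(1+\Delta t)$. This step is *acceptable* if $z^k+\alpha\Delta z^k$ is positive and satisfies the safeguard, and $\rho_k(\alpha)\ge\eta_a$. If it is not acceptable, halve $\Delta t$ and repeat Step 2.
3. Set $\alpha_k=\alpha$ and $z^{k+1}=z^k+\alpha_k\Delta z^k$. Double $\Delta t$ if $\rho_k(\alpha)\ge\eta_2$, and halve it if $\rho_k(\alpha)<\eta_1$.

If $z^k$ satisfies (N), the trial point $z(\alpha)=z^k+\alpha\Delta z^k$ satisfies

$$x_i(\alpha)y_i(\alpha)-\frac{\gamma}{n}g(z(\alpha))\ge\alpha(1-\gamma)\tau_k-2\alpha^2\sum_{l}|\Delta x_l^k\Delta y_l^k|. \tag{12}$$

Thus all sufficiently small steps are acceptable under either safeguard, and Step 2 terminates. Accepted steps satisfy

$$\phi_{k+1}\le\big(1-\eta_a(1-\sigma_{\max})\alpha_k\big)\phi_k. \tag{13}$$

**Property 2.1.** *Let $\bar\alpha\in(0,1)$. Suppose that, for all large $k$, every $\alpha\in(0,\bar\alpha]$ is acceptable and has $\rho_k(\alpha)\ge\eta_2$. Then $\alpha_k\ge\bar\alpha/2$ for all large $k$.*

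**Proof.** For large $k$, the time step is doubled as long as $\alpha\le\bar\alpha$, so some trial value exceeds $\bar\alpha$. It is halved only when $\alpha>\bar\alpha$, and halving $\Delta t$ divides $\alpha$ by at most two. ∎

We also consider the *basic method*, which has no acceptance test. For a fixed $\theta\in(0,1)$, it takes

$$\alpha_k=\min\{1,\theta\alpha_k^{\max}\},\qquad\alpha_k^{\max}=\sup\{\alpha:\ z^k+\alpha\Delta z^k\ge0\}. \tag{14}$$

Its iterates satisfy (F).

## 3 Convergence analysis

Below, $C$ denotes a positive constant that is independent of $k$ and may change from line to line. In Lemmas 3.3–3.5, the Newton sequence has $\alpha_k<1$ for all $k$, so that $\nu_k>0$. We begin with a standard estimate (compare [8, 14]).

**Lemma 3.1.** *For each solution $z^*$ of (1), there is a constant $C$ such that all $\nu\in(0,1]$ and $z\in P(\nu)$ satisfy*

$$\nu\langle z,z^0\rangle+(1-\nu)\langle z,z^*\rangle\le g(z)+C\nu. \tag{15}$$

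*In particular, $\|z\|\le C(1+g(z)/\nu)$.*

**Proof.** Apply (7) to $z$ and $\hat z=\nu z^0+(1-\nu)z^*$. These points have the same residual, and $g(\hat z)\le\nu(g_0+\langle z^0,z^*\rangle)$. The norm bound follows from $z^0>0$. ∎

The next lemma is the only place where polyhedrality is used. It is an elementary form of the piecewise linear dependence of a polyhedron on its right-hand side [12].

**Lemma 3.2.** *For each $\bar\nu\in[0,1)$, there are constants $\delta,L>0$ with the following property. If $0<s\le\delta$ and $z\in P(\bar\nu+s)$, then some $\tilde z\in P(\bar\nu)$ satisfies*

$$z-Ls\,e\le\tilde z\le(1+Ls)z. \tag{16}$$

**Proof.** The polyhedron $\{(z,\nu):z\in P(\nu),\ \bar\nu\le\nu\le1\}$ contains no line. Let its vertices be $(v^l,\bar\nu+s_l)$. Some $s_l$ is positive because $P(1)\ne\emptyset$. Let $2\delta$ be the smallest positive one.

Write $(z,\bar\nu+s)$ as a convex combination of the vertices, with weights $\pi_l$, plus a recession direction $(d,0)$. The total weight $\pi=\sum_{s_l>0}\pi_l$ is at most $s/(2\delta)\le1/2$. The point

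$$\tilde z=\frac1{1-\pi}\Big(d+\sum_{s_l=0}\pi_lv^l\Big)$$

belongs to $P(\bar\nu)$, and $(1-\pi)\tilde z=z-\sum_{s_l>0}\pi_lv^l$. Since all $v^l\ge0$, we obtain

$$z-\pi\max_l\|v^l\|_\infty\,e\le\tilde z\le(1+2\pi)z.$$

This proves (16). ∎

We use this lemma to construct a point with which $z^{k+1}$ can be compared. Suppose that

$$\nu_k=\bar\nu+s,\qquad\nu_{k+1}=\bar\nu+(1-\lambda)s,\qquad0<s\le\delta,\quad0<\lambda<1.$$

Take $\tilde z$ from Lemma 3.2 with $z=z^k$, and define

$$\hat z=(1-\lambda)z^k+\lambda\tilde z,\qquad p_i^k=(x_i^{k+1}-\hat x_i)(y_i^{k+1}-\hat y_i),\qquad a_i=\frac{x_i^{k+1}}{x_i^k},\quad b_i=\frac{y_i^{k+1}}{y_i^k}.$$

Since $\hat z\in P(\nu_{k+1})$, inequality (7) gives $\sum_ip_i^k\ge0$. We also put $c_0=\sigma_{\min}/(2n)$.

**Lemma 3.3.** *If $Ls\le c_0$, then*

$$g_{k+1}\ge c_0(1-\lambda)g_k. \tag{17}$$

*If $\epsilon:=\alpha_k+L\lambda s\le1/2$, then for every $i$*

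$$\frac{w_i^{k+1}-p_i^k}{w_i^k}\ge(1-\lambda)(1-\epsilon)+\lambda\min\{a_i,\ b_i,\ 1-\lambda,\ \tfrac12\}. \tag{18}$$

**Proof.** By (16) and $\tilde z\ge0$, the ratios $\hat a=\hat x_i/x_i^k$ and $\hat b=\hat y_i/y_i^k$ lie in $[\ell,m]$, where $\ell=1-\lambda$ and $m=1+L\lambda s$. The left side of (18) equals

$$f(\hat a,\hat b)=a_i\hat b+b_i\hat a-\hat a\hat b.$$

From (6) and $w_i^k\le g_k$, we have $a_i+b_i=2-\alpha_k+\alpha_k\tau_k/w_i^k\ge1+2c_0$. If $Ls\le c_0$, it follows that

$$f(\hat a,\hat b)\ge\min\{\hat a,\hat b\}\big(a_i+b_i-\max\{\hat a,\hat b\}\big)\ge(1-\lambda)c_0.$$

Multiplying by $w_i^k$ and summing over $i$ gives (17).

The function $f$ is affine in each argument, so its minimum on $[\ell,m]^2$ is attained at a corner. If $\epsilon\le1/2$, the inequality $a_i+b_i\ge2-\alpha_k$ gives

$$\begin{aligned}
f(\ell,\ell)&=\ell(a_i+b_i-\ell)\ge\ell(1-\epsilon)+\lambda\ell,\\
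f(\ell,m)&=\ell(a_i+b_i-m)+a_i(m-\ell)\ge\ell(1-\epsilon)+\lambda a_i,\\
f(m,m)&=m(a_i+b_i-m)\ge1-\epsilon\ge\ell(1-\epsilon)+\lambda/2.
\end{aligned}$$

The corner $(m,\ell)$ is symmetric to $(\ell,m)$. This proves (18). ∎

Suppose now that $\nu_k$ stalls at a positive level $\bar\nu$. A gap that tends to zero must then be $O(\nu_k-\bar\nu)$. We show that (18) forces the quotient $g_k/(\nu_k-\bar\nu)$ to diverge, so that this cannot happen.

**Lemma 3.4.** *Let the sequence be safeguarded, and suppose that $\bar\nu=\lim\nu_k>0$. Then:*

*(i) $\inf_kg_k>0$.*

*(ii) If $\{g_k\}$ is bounded, all iterates lie in a compact subset of the open positive orthant.*

**Proof.** Put $s_k=\nu_k-\bar\nu$ and $\lambda_k=1-s_{k+1}/s_k\in(0,1)$. Since $\lambda_ks_k=\alpha_k\nu_k$ and $s_k\to0$, we have

$$\bar\nu\alpha_k\le\lambda_ks_k\le\alpha_k,\qquad\sum_{j\ge k}\alpha_j\le\frac{s_k}{\bar\nu},\qquad\sum_k\lambda_k=\infty. \tag{19}$$

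Both parts of Lemma 3.3 therefore apply for large $k$, and we consider only such $k$.

*Step 1.* The minimum in (18) is at least $\kappa(1-\lambda_k)$ for a constant $\kappa>0$. Under (F), this is clear from $a_i,b_i\ge1-\theta$. Under (N), relations (17) and (6) give

$$a_ib_i\ge\frac{\gamma g_{k+1}}{ng_k}\ge\frac{\gamma c_0}{n}(1-\lambda_k),\qquad a_i+b_i\le\frac3\gamma,$$

and we use $\min\{a_i,b_i\}\ge a_ib_i/(a_i+b_i)$.

*Step 2.* There is no nonempty index set $S$ whose sums $W_k=\sum_{i\in S}w_i^k$ satisfy, for all large $k$,

$$W_k\le Cs_k\qquad\text{and}\qquad\sum_{i\in S}p_i^k\ge-C\alpha_kW_{k+1}. \tag{20}$$

Indeed, for such a set, (18) and Step 1 would give

$$(1+C\alpha_k)\frac{W_{k+1}}{s_{k+1}}\ge\big(1-\alpha_k-L\lambda_ks_k+\kappa\lambda_k\big)\frac{W_k}{s_k}.$$

By (19), $\alpha_k/\lambda_k\to0$. Hence $W_{k+1}/s_{k+1}\ge(1+\kappa\lambda_k/2)W_k/s_k$ for large $k$. Since $\sum\lambda_k=\infty$, we would have $W_k/s_k\to\infty$, contrary to (20).

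*Step 3: proof of (i).* If $g_{k+1}\le g_k$, Lemma 3.1 bounds $\|z^k\|$ and $\|z^{k+1}\|$ by $C(1+g_k)$. Then (9) gives

$$1+g_{k+1}\ge(1-C\alpha_k)(1+g_k).$$

This inequality is trivial if $g_{k+1}>g_k$. Suppose that $\liminf g_k=0$. Iterating the inequality and using (19), we get $1\ge(1-Cs_k)(1+g_k)$ for large $k$, and so $g_k=O(s_k)$. Thus $S=\{1,\ldots,n\}$ satisfies (20), which contradicts Step 2.

*Step 4: proof of (ii).* The iterates are bounded by Lemma 3.1, so it suffices to bound all products $w_i^k$ away from zero. Under (N), this follows from (i). Assume (F), and suppose that there is no such bound.

Order the products as $w_{(1)}^k\le\cdots\le w_{(n)}^k$, and let $m$ be the largest index with $\liminf_kw_{(m)}^k=0$. By (i), $m<n$. Hence $w_{(m+1)}^k\ge c$ for some $c>0$ and all $k$. Let $S_k$ index the $m$ smallest products, let $W_k$ be their sum, and put $c'=(1-\theta)^2c$.

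Consider an iteration with $W_{k+1}<c'$. By (F), every $i\in S_{k+1}$ has $w_i^k<c$, so $S_k=S_{k+1}$. By (16) and (19), $\hat z=z^k+O(\alpha_k)$. For $i\notin S_k$, the variables $x_i^k$ and $y_i^k$ are bounded away from zero, and (6) gives $a_i+b_i=2+O(\alpha_k)$. For these indices, the inequality $\xi\eta\le(\xi+\eta)^2/4$ yields

$$p_i^k\le\frac{w_i^k}{4}\Big(a_i+b_i-\frac{\hat x_i}{x_i^k}-\frac{\hat y_i}{y_i^k}\Big)^2=O(\alpha_k^2).$$

Since $\sum_ip_i^k\ge0$, it follows that

$$\sum_{i\in S_k}p_i^k\ge-C\alpha_k^2. \tag{21}$$

Moreover, for every $i$, equation (6) gives

$$w_i^{k+1}-p_i^k=x_i^{k+1}\hat y_i+y_i^{k+1}\hat x_i-\hat x_i\hat y_i=w_i^k+O(\alpha_k).$$

Thus $W_{k+1}\ge W_k-C\alpha_k$ at such an iteration.

Consequently, $\min\{W_{k+1},c'\}\ge\min\{W_k,c'\}-C\alpha_k$ for all large $k$. Together with $\liminf W_k=0$ and (19), this gives $W_k=O(s_k)$. In particular, $S_k$ is eventually a fixed set $S$, and (21) eventually holds. Finally, (F) and (6) give

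$$w_i^{k+1}=w_i^ka_ib_i\ge\tfrac12(1-\theta)w_i^k(a_i+b_i)\ge\tfrac12(1-\theta)\alpha_k\tau_k.$$

By (i), $\tau_k$ is bounded away from zero, so $\alpha_k\le CW_{k+1}$. Hence $S$ satisfies (20), which contradicts Step 2. ∎

When the residual does tend to zero, the gap might still do so at a faster rate. The next lemma rules this out, and it needs no safeguard.

**Lemma 3.5.** *Suppose that $\nu_k\to0$. There is an $\varepsilon>0$ such that, for all large $k$,*

$$g_k/\nu_k\le\varepsilon\quad\Longrightarrow\quad g_{k+1}/\nu_{k+1}\ge g_k/\nu_k.$$

**Proof.** Otherwise there is a subsequence on which $g_k/\nu_k\to0$ and $g_{k+1}<(1-\alpha_k)g_k$. We work along this subsequence. By Lemma 3.1, both $z^k$ and $z^{k+1}$ are bounded, so we may assume that $z^k\to u$ and $z^{k+1}\to v$. Both limits solve (1).

Put $d=v-u=(d_x,Md_x)$. Then $0\le d_x^TMd_x=-\langle u,v\rangle\le0$, which implies $(M+M^T)d_x=0$. Therefore

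$$\langle z^k,d\rangle=(y^k-Mx^k)^Td_x=q^Td_x+\nu_k(r^0)^Td_x. \tag{22}$$

For large $k$, we have $u\le2z^k$ and $v\le2z^{k+1}$. By (8), both $\langle z^k,u\rangle$ and $\langle z^k,v\rangle$ then lie in $[0,4g_k]$. So (22) is $o(\nu_k)$, which forces $q^Td_x=(r^0)^Td_x=0$. Thus $\langle z^k,d\rangle=0$.

Let $J=\{j:u_j>0\}$. Since $d_j\ge0$ for $j\notin J$, we conclude that

$$\sum_{j\in J}z_{j'}^kd_j\le0. \tag{23}$$

Now apply (7) to $z^{k+1}$ and $(1-\alpha_k)z^k+\alpha_ku$, which have the same residual. Using (8), we get

$$\frac{g_{k+1}-(1-\alpha_k)g_k}{\alpha_k}\ge(1-\alpha_k)n\tau_k+\langle z^{k+1}-(1-\alpha_k)z^k,u\rangle. \tag{24}$$

The left side is negative. If $J=\emptyset$, the right side is nonnegative, which is a contradiction.

Let $J\ne\emptyset$. For $j\in J$, we have $u_j/z_j^k\to1$, $z_j^{k+1}-z_j^k\to d_j$ and $z_{j'}^k\le g_k/z_j^k=O(g_k)$. By (10) and (23), the right side of (24) is at least

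$$\big((1-\alpha_k)n+\alpha_k|J|\big)\tau_k-o(g_k)\ge\frac{\sigma_{\min}}{n}g_k-o(g_k).$$

This is positive for large $k$, which is again a contradiction. ∎

We can now answer the question of the introduction.

**Theorem 3.1.** *Every safeguarded Newton sequence satisfies $\sup_k\nu_k/g_k<\infty$. Hence it satisfies the priority condition (2) for some finite $\beta$.*

**Proof.** If some $\alpha_k=1$, then $\nu_k$ is eventually zero and the claim is trivial. Assume that all $\alpha_k<1$. If $\lim\nu_k>0$, the claim follows from Lemma 3.4(i).

Let $\nu_k\to0$, and put $R_k=g_k/\nu_k$. Inequality (17), with $\bar\nu=0$ and $\lambda=\alpha_k$, gives $R_{k+1}\ge c_0R_k$ for large $k$. By Lemma 3.5, we also have $R_{k+1}\ge R_k$ for large $k$ whenever $R_k\le\varepsilon$. If both statements hold from the index $K$ on, then $R_k\ge\min\{R_K,c_0\varepsilon\}$ for all $k\ge K$. ∎

**Remark 3.1.** The constant $\beta$ can depend on the step lengths. Take $n=1$, $M=1$, $q=3$ and $z^0=(1,1)$, so that (N) always holds. The first Newton direction reaches the boundary at $\alpha=2/(4-\sigma_0)<2/3$. A slightly shorter step makes $g_1$ arbitrarily small while $\nu_1>1/3$. In particular, Zhang's value $\beta=\|r^0\|/g_0$ is not automatic.

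**Theorem 3.2.** *With either safeguard, Algorithm 1 satisfies $\phi_k\to0$. With the safeguard (N), the following also hold.*

*(i) $\phi_{k+1}\le(1-c/n)\phi_k$ for all large $k$, where $c>0$ depends only on $\gamma,\sigma_{\min},\sigma_{\max},\eta_a$ and $\eta_2$.*

*(ii) Every limit point is a maximally complementary solution: its support contains the support of every solution.*

**Proof.** Suppose that $\sum\alpha_k<\infty$. Then $\lim\nu_k>0$, and $g_k\le\phi_0$ by (13). By Lemma 3.4(ii), the iterates lie in a compact subset of the open orthant. The Newton directions are therefore bounded, and $\tau_k$ and $\phi_k-n\tau_k$ are bounded away from zero. By (11) and (12), the hypothesis of Property 2.1 holds for some $\bar\alpha>0$. This contradicts $\alpha_k\to0$. Hence $\sum\alpha_k=\infty$, so $\nu_k\to0$, and (13) gives $\phi_k\to0$.

(i) For large $k$, Lemma 3.2 provides $\tilde z\in P(0)$ with $\tilde z\le2z^k$. Put $d=\tilde z-z^k$ and $D=(Y^k)^{1/2}(X^k)^{-1/2}$. Since $-z^k\le d\le z^k$, both $\|Dd_x\|$ and $\|D^{-1}d_y\|$ are at most $\sqrt{g_k}$. By (4) and (N),

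$$\|D\Delta x^k+D^{-1}\Delta y^k\|^2=\sum_iw_i^k\Big(\frac{\tau_k}{w_i^k}-1\Big)^2\le\frac{g_k}{\gamma^2}.$$

The points $z^k+\Delta z^k$ and $\tilde z$ both have zero residual. By (7), the vectors $D(\Delta x^k-d_x)$ and $D^{-1}(\Delta y^k-d_y)$ have a nonnegative inner product. Each is therefore no longer than their sum, whose norm is at most $(2+1/\gamma)\sqrt{g_k}$. Thus $\|D\Delta x^k\|$ and $\|D^{-1}\Delta y^k\|$ are at most $4\sqrt{g_k}/\gamma$, and

$$\sum_i|\Delta x_i^k\Delta y_i^k|\le\frac{16g_k}{\gamma^2}.$$

Define

$$\bar\alpha=\frac{\gamma^2}{32n}\min\big\{(1-\gamma)\sigma_{\min},\ (1-\eta_2)(1-\sigma_{\max})\big\}.$$

For $0\le\alpha\le\bar\alpha$, we have $x_i(\alpha)y_i(\alpha)\ge(1-\alpha)w_i^k>0$, so $z(\alpha)>0$ by continuity. The safeguard holds by (12), and $\rho_k(\alpha)\ge\eta_2$ by (11). Property 2.1 and (13) now give (i).

(ii) We use the argument of Güler and Ye [2]. For any solution $z^*$, inequality (15) and Theorem 3.1 give $(1-\nu_k)z_j^*z_{j'}^k\le Cg_k$. Since $z_j^kz_{j'}^k\ge\gamma g_k/n$, we obtain $z_j^k\ge\gamma(1-\nu_k)z_j^*/(nC)$. Now let $k\to\infty$. ∎

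For linear programming, the merit function can be dropped too. The optimality conditions of $\min\{c^T\xi:A\xi\ge b,\ \xi\ge0\}$ have the form (1) with

$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

This problem is feasible exactly when the linear program has an optimal solution.

**Theorem 3.3.** *Let $M$ be skew-symmetric. For every $z^0>0$ and every $\theta\in(0,1)$, the basic method (14) satisfies $r^k\to0$ and $g_k\to0$.*

**Proof.** Suppose that $\sum\alpha_k<\infty$. After discarding finitely many iterates, we have $\alpha_k<1$ for all $k$ and $\lim\nu_k>0$. Equality in (9) and Lemma 3.1 give

$$(1-C\alpha_k)(1+g_{k+1})\le(1+C\alpha_k)(1+g_k),$$

so $\{g_k\}$ is bounded. By Lemma 3.4(ii), $\alpha_k^{\max}$ is then bounded away from zero, a contradiction. Hence $\sum\alpha_k=\infty$ and $\nu_k\to0$.

If some $\nu_k=0$, equality in (9) gives $g_k\to0$. Otherwise put $\omega_k=\nu_k/(1+g_k)$, which tends to zero. We claim that

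$$\liminf_{k\to\infty}\ \omega_k(h_{k+1}-h_k)\ge0. \tag{25}$$

Suppose instead that $\omega_k(h_{k+1}-h_k)\le-\varepsilon<0$ along a subsequence, and work along it. By Lemma 3.1, $\omega_kz^k$ is bounded. The equalities (7) and (9) give

$$\begin{aligned}
\langle z^{k+1},z^0\rangle&=g_{k+1}+g_0+(1-\nu_{k+1})(h_{k+1}-h_0)\\
&\le g_k+g_0+(1-\nu_k)(h_{k+1}-h_k)+|h_k-h_0|\\
&\le g_k+g_0+|h_k-h_0|.
\end{aligned}$$

So $\omega_kz^{k+1}$ is bounded as well, and we may assume that $\omega_kz^k\to u$ and $\omega_kz^{k+1}\to v$.

These limits are nonnegative, with $u_y=Mu_x$ and $v_y=Mv_x$. By skew-symmetry, $\langle z,u\rangle=(y-Mx)^Tu_x$ for every $z$, and likewise for $v$. For large $k$, we have $u\le2\omega_kz^k$ and $v\le2\omega_kz^{k+1}$. By (8), both $\langle z^k,u\rangle$ and $\langle z^k,v\rangle$ lie in $[0,4\nu_k]$. Hence $q^Tu_x=q^Tv_x=0$, and therefore

$$\langle z^{k+1}-(1-\alpha_k)z^k,u\rangle=0,\qquad\langle z^k,v-u\rangle=\nu_k(r^0)^T(v_x-u_x)\le-\varepsilon\nu_k.$$

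If $u_j>0$, then $z_{j'}^k\le g_k/z_j^k=O(\nu_k)$ and $u_j(z_j^{k+1}-z_j^k)/z_j^k\to v_j-u_j$. If $u_j=0$, then $v_j-u_j\ge0$. Thus (10) gives

$$0\ge-\sum_{j:\,u_j>0}z_{j'}^k(v_j-u_j)-o(\nu_k)\ge-\langle z^k,v-u\rangle-o(\nu_k)\ge\varepsilon\nu_k-o(\nu_k).$$

This contradiction proves (25).

By (25) and equality in (9), there are numbers $\varepsilon_k\to0$ such that, for large $k$,

$$g_{k+1}\le\big(1-\tfrac12(1-\sigma_{\max})\alpha_k\big)g_k+\alpha_k\varepsilon_k.$$

Since $\sum\alpha_k=\infty$, it follows that $g_k\to0$. ∎

## 4 A second-order cone example

We now compare the two parameters in (3) on a cone that is not polyhedral. Let

$$K=\{x=(x_1,\bar x)\in\mathbb R\times\mathbb R^2:\ x_1\ge\|\bar x\|\},$$

with the product $x\circ y=(x^Ty,\ x_1\bar y+y_1\bar x)$ and the unit $e_1=(1,0,0)$. Consider the problem

$$y=x+q,\qquad x,y\in K,\qquad x^Ty=0,\qquad q=(0,-2,-2).$$

It is strongly monotone and strictly feasible. Its unique solution is $x=(\sqrt2,1,1)$, $y=(\sqrt2,-1,-1)$, which is strictly complementary. The Newton system is

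$$\Delta y^k-\Delta x^k=-r^k,\qquad y^k\circ\Delta x^k+x^k\circ\Delta y^k=\tau_ke_1-x^k\circ y^k. \tag{26}$$

We run Algorithm 1 with this system. Since there is one cone, we take $n=1$ in (3) and (11). Positivity now means that $x$ and $y$ lie in the interior of $K$. All trial points below satisfy $x\circ y=g(z)e_1$. They are thus exactly centred, and the neighbourhood safeguard never rejects a step.

**Theorem 4.1.** *Let $x^0=(\zeta_0,1,0)$ and $y^0=(\zeta_0,-1,0)$, where $\zeta_0>1$ and $g_0=\zeta_0^2-1\le2^{-12}$. Let the initial time step be $\Delta t=10^{-2}$, as in [7].*

*(i) With $\mu^{\rm trad}$, we have $g_k\le(31/32)^kg_0$ and $\|r^k\|\ge3/2$ for all $k$.*

*(ii) With $\mu^{\rm res}$, the merit function $\phi_k$ converges to zero Q-linearly.*

**Proof.** Suppose that $x^k=(\zeta_k,1,1-\nu_k)$ and $y^k=(\zeta_k,-1,\nu_k-1)$ are interior points, as they are for $k=0$. Then $\zeta_k>1$ and $r^k=(0,0,2\nu_k)$. Because $x^k+y^k=2\zeta_ke_1$, system (26) has a unique solution. Substitution shows that it is

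$$\Delta x^k=(d_k,0,\nu_k),\qquad\Delta y^k=(d_k,0,-\nu_k),\qquad\zeta_kd_k=\nu_k(1-\nu_k)+\tfrac12(\tau_k-g_k).$$

Thus every trial point has the same form and satisfies $x\circ y=g(z)e_1$. Its gap is

$$g(z(\alpha))=(1-\alpha)g_k+\alpha\tau_k+\alpha^2(d_k^2-\nu_k^2). \tag{27}$$

For points of this form, $g=x_1^2-\|\bar x\|^2$. Hence $z(\alpha)$ is interior whenever (27) stays positive on $[0,\alpha]$.

(i) We show by induction that the first trial value at iteration $k$ is at least $\sqrt{g_k}/4$, and that

$$\sqrt{g_k}+\frac1{16}\sum_{j<k}\alpha_j\le\frac1{64}. \tag{28}$$

Both statements hold for $k=0$, because $1/101>1/256$. Assume that they hold for $k$. Then $1-\nu_k\le\sum_{j<k}\alpha_j\le1/4$, and so $\|r^k\|\ge3/2$.

The two terms in the formula for $\zeta_kd_k$ have opposite signs, and each has modulus at most $1/4$. Hence $|d_k|\le1/4$ and $-1\le d_k^2-\nu_k^2\le-1/2$. It follows that $\rho_k(\alpha)>1$ and

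$$(1-\alpha)g_k-\alpha^2\le g(z(\alpha))\le g_k-\alpha^2/2.$$

By the lower bound, every $\alpha\le\sqrt{g_k}/2$ is acceptable. A rejection divides $\alpha$ by at most two, so $\alpha_k\ge\sqrt{g_k}/4$. The upper bound then gives $g_{k+1}\le g_k-\alpha_k\sqrt{g_k}/8$. Therefore

$$g_{k+1}\le\tfrac{31}{32}g_k,\qquad\sqrt{g_{k+1}}\le\sqrt{g_k}-\alpha_k/16.$$

This proves (28) for $k+1$. The time step is doubled, so the next trial value exceeds $\alpha_k\ge\sqrt{g_{k+1}}/4$. The induction is complete.

(ii) Now $\phi_k=g_k+2\nu_k$ and $\tau_k=\sigma_k\phi_k/2\ge\sigma_{\min}\nu_k$. By (27), $z(\alpha)$ is interior for all $\alpha\le\sigma_{\min}$. Since $\phi_k-\tau_k\ge\phi_k/2$, accepted steps satisfy

$$\phi_{k+1}\le(1-\eta_a\alpha_k/2)\phi_k.$$

Moreover, $|d_k|\le\nu_k+|\tau_k-g_k|/2\le\phi_k$, so (11) gives $\rho_k(\alpha)\ge1-2\alpha\phi_0$. By Property 2.1, $\alpha_k$ is bounded away from zero. This proves (ii). ∎

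## 5 Conclusions

For the monotone linear complementarity problem, the priority to feasibility need not be enforced, either as a step restriction or through the regularization parameter. It is a property of every safeguarded Newton sequence. This gives convergence from arbitrary positive starting points for the trust-region method with the traditional parameter, and for the basic primal-dual method in linear programming. On the second-order cone the property fails, and in our example the residual parameter of Luo, Zhang and Xiao restores convergence.

Our results give no polynomial iteration bound, because $\beta$ and the length of the initial phase are not estimated. They also require one of the two safeguards and a common step length for $x$ and $y$. We do not know whether Theorem 3.1 extends from positive semi-definite to sufficient matrices.
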